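# Positional Heads Cannot Replace Symbolic Heads: Tight Bounds on Bandwidth, Depth, and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A positional attention head decides where to look from its query alone, whereas a symbolic head inspects the keys. The two types have been separated for a single layer. In a deep model, however, positional heads can follow pointers and consult hash tables, so symbolic heads might be dispensable. We determine the cost of dispensing with them.

First, a purely positional Transformer that exactly reproduces one scalar symbolic head on $n$ tokens must deliver at least $n-1$ numbers to its last position. This holds at every depth, with infinite precision and arbitrary piecewise smooth components, and copying the whole context attains the bound. The proof uses the Ax–Schanuel theorem.

Second, we study the discrete Retrieval task when attention outputs are reliable to $p$ bits. At polylogarithmic width, the optimal purely positional depth is $(1+o(1))\log_2 n/p$ whenever $\log\log n\ll p\ll\sqrt{\log n}$. The matching construction uses a single RoPE frequency and Hellman's time–memory trade-off. At higher precision it needs only $O(\sqrt{\log n})$ layers.

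## 1 Introduction

Attention heads in language models are often described by what they respond to. Some track locations and others track content (Barbero et al., 2024). Urrutia et al. (2025) formalized these behaviors as *positional* and *symbolic*. Urrutia et al. (2026) then trained deep models on two structurally equivalent multi-hop tasks and found that the heads become pure. The number task is solved by repeating a positional Index operation, and the letter task by repeating a symbolic Retrieval operation.

Is this division forced by the tasks? The existing impossibility results concern one layer. The result for Retrieval also restricts the value and activation functions, and it fails if a general MLP is allowed (Urrutia et al., 2025).

Depth changes the problem. A positional head can read any address that its query computes, and the address can depend on earlier reads. Lower layers can therefore build a data structure for upper layers to search. A lower bound must exclude every such data structure.

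In this work we compare the two head types at arbitrary depth (related work is discussed in Appendix A). Our contributions are the following:

1. We prove that no amount of depth lets positional heads reproduce a symbolic head more cheaply than by reading the entire context. The bound is exactly $n-1$. It assumes nothing about weight norms, precision, RoPE frequencies or MLP size.

2. For the discrete Retrieval task, we prove that a purely positional model with $\ell$ layers, $H$ heads per layer and precision $p$ falls to chance once $n\gg(1+H2^p)^\ell$, at any width.

3. We match this bound, including the leading constant of the depth, at polylogarithmic width and over a range of precisions. The construction also solves Retrieval in $O(\sqrt{\log n})$ layers without any head inspecting a key.

## 2 Preliminaries

### 2.1 Number and letter tasks

Logarithms are in base 2. Inputs have length $n$. We use a set $\mathrm{Alph}$ of letters and a set $\mathrm{Int}$ of integers, both of size $n^{O(1)}$, with $|\mathrm{Alph}|>n$ and $|\mathrm{Int}|\ge2$.

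**Number task.** Each token is a letter, or an integer that points that many positions back. The answer is the letter reached by following pointers from the last token.

**Letter task.** Token $j$ is a pair $(k_j,v_j)$, and the letters $k_j$ are distinct. If $v_j\in\mathrm{Int}$, the token is a *target*. Otherwise $v_j=k_i$ for some $i<j$, and the token points to token $i$. The answer is the target reached from the last token.

The **Retrieval task** is the one-hop case in which the first $n-1$ tokens are targets. Accuracy on it refers to the uniform distribution over these inputs.

### 2.2 Purely positional Transformers

We use the attention model of Urrutia et al. (2026), with several heads per layer. A head has a logit function $L$ and a value function $\mathrm{Val}$. On states $x_1,\dots,x_n$ it returns the attention vectors

$$a_i=\sum_{j\le i}w^i_j\,\mathrm{Val}(x_j),\qquad w^i_j=\frac{\exp L(x_i,i,x_j,j)}{\sum_{k\le i}\exp L(x_i,i,x_k,k)}.$$

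A layer replaces $x_i$ by $F(x_i,i,a_i^1,\dots,a_i^H)$, where $F$ is its activation function. The output is a function of the final state at position $n$. The embedding may depend on the position, and every component may depend on $n$.

**Definition 2.1 (Pure heads).** A head is *positional* if, for $j<i$, its logit does not depend on $x_j$. It is *symbolic* if its logit does not depend on the index $j$. A Transformer is *purely positional* if all its heads are positional.

The weights of a positional head may depend arbitrarily on the query state $x_i$. Every RoPE head with a constant key vector is positional.

**Definition 2.2 (Width and bandwidth).** The *width* is the largest state dimension or total value dimension of a layer. The *bandwidth* $W$ is the sum of the value dimensions of all heads in all layers.

A standard model with $\ell$ layers of dimension $d$ has $W=\ell d$.

**Definition 2.3 (Precision).** Suppose all value coordinates lie in $[0,1]$. In a *$p$-bit run*, each coordinate of each attention vector may be changed by at most $2^{-p}$ before $F$ is applied. An input is *solved at precision $p$* if every $p$-bit run returns the correct answer.

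Finally, a map is *piecewise smooth* if its domain is a countable union of closed sets, on each of which it agrees with a $C^\infty$ map defined on a neighborhood of that set. This class is closed under composition. It contains ReLU, GELU, normalization, thresholds and rounding.

## 3 Results

### 3.1 Depth cannot replace a symbolic head

For real tokens and nonzero constants $\beta_1,\dots,\beta_n$, let

$$\mathrm{Att}(x_1,\dots,x_n)=\frac{\sum_{j=1}^n x_j\,e^{\beta_jx_nx_j}}{\sum_{j=1}^n e^{\beta_jx_nx_j}}.$$

When the $\beta_j$ are equal, this is the simplest symbolic dot-product head, and it has bandwidth 1. Unequal $\beta_j$ arise when a RoPE head of any dimension is restricted to tokens on a line through the origin. The next lower bound therefore also applies to computing almost any RoPE head on all inputs.

**Theorem 3.1 (Irreducibility).** *Let $n\ge2$. Suppose a purely positional Transformer with piecewise smooth components computes $\mathrm{Att}$ on a nonempty open subset of $\mathbb R^n$. Then, whatever its depth,*
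$$W\ge n-1 .$$
*One purely positional layer with $W=n-1$ computes $\mathrm{Att}$ everywhere.*

The proof is in Appendix B. It lets the context be preprocessed into an arbitrary smooth cache of any finite size. The last position takes $W$ linear measurements of this cache, each chosen from the query and the earlier answers.

If $W<n-1$, the measurements are constant along a curve of contexts, and so is $\mathrm{Att}$. As the query varies, all these curves are cut out by one finite-dimensional space of functions. We continue this family algebraically to an infinitely large query and rescale. The curves then degenerate to an algebraic curve on which a positive combination of exponentials is constant, which is impossible.

**Remark 3.1.** The argument has to use the exponential. With attention weights proportional to $1/(1+(x_n-x_j)^2)$, the output is a ratio of two polynomials in $x_n$ whose coefficients depend only on the context. Two measurements of a cache then suffice, although this kernel also has infinite rank.

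**Remark 3.2.** The opposite simulation is easy. Once each state stores its position, every positional logit is a function of the two states, so every positional head can be made symbolic at the same bandwidth. Positions can be recovered from a start token and the causal mask (Kazemnejad et al., 2023).

### 3.2 Positional retrieval requires depth or precision

Solving a discrete task is easier than reproducing a head exactly. One symbolic head solves Retrieval at precision 2 and width $O(\log n)$, by comparing binary codes of the letters. Positional heads face the following limit.

**Theorem 3.2 (Dilution).** *A purely positional Transformer with $\ell$ layers and at most $H$ heads per layer solves Retrieval at precision $p$ with accuracy at most*
$$\frac1{|\mathrm{Int}|}+\frac{(1+H2^p)^\ell}{n-1}.$$

The proof is in Appendix C. The width, logits and activation functions are unrestricted, and the model may be chosen separately for each length.

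### 3.3 A positional mechanism for the Retrieval function

Theorem 3.2 allows each layer to enlarge the searched region by a factor of about $2^p$. The direct way to achieve this merges $2^p$ lists at a time, which requires width at least $2^p$. We show that polylogarithmic width is enough.

**Theorem 3.3 (Positional retrieval).** *Let $n$ be large and let $p$ be an integer with $6\le p\le\log n$. There is a distribution over purely positional Transformers of width $(\log n)^{O(1)}$ and depth at most*
$$\frac{\log n}{p-5}+O(p+\log\log n)$$
*with the following property. For each input of the letter task, with probability at least $1-1/n$, every pointer token obtains the position and content of the token it points to, in every $p$-bit run. All heads use two-dimensional RoPE with angle $\pi/n$ and a constant key.*

By averaging, every input distribution admits a single such model with accuracy at least $1-1/n$.

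The proof is in Appendix D. The model builds hash tables of the context and then indexes into them. The difficulty is that a token knows which bucket it belongs to but cannot write there.

We therefore link the tokens into chains, in which the letter of one token determines the position of the next. Positional heads can follow such chains. As in Hellman's (1980) inversion method, only the endpoint of each chain then has to be placed in a table. Repeating this step for $O(p+\log\log n)$ layers reduces the number of items by a factor of about $2^p$. The freed positions route the remaining items, fixing $p-5$ address bits per layer.

### 3.4 Consequences for the two multi-hop tasks

Fix a sufficiently large constant $C$. Let $\ell^*(n,p)$ be the least depth of a purely positional Transformer of width at most $(\log n)^C$ that solves Retrieval at precision $p$ with accuracy at least $2/3$.

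**Corollary 3.4 (Depth–precision law).** *If $\log\log n=o(p)$ and $p=o(\sqrt{\log n})$, then*
$$p\cdot\ell^*(n,p)=(1+o(1))\log n .$$
*Moreover, $\ell^*(n,p)=\Theta(\log n/p)$ for $\log\log n\le p\le\sqrt{\log n}$, and $\ell^*(n,p)=O(\sqrt{\log n})$ for all larger $p$.*

*With at most $h$ hops, $\lceil\log h\rceil+1$ positional layers solve the number task at precision 2. The same number of layers, added to the model of Theorem 3.3, solves the letter task.*

Thus, at precision $p=o(\log n)$, a model of constant depth and polylogarithmic width needs a head that inspects keys for the letter task, and needs none for the number task. The extra depth required to avoid such heads does not grow with the number of hops.

## 4 Limitations and Future Work

Theorem 3.1 concerns exact computation. It cannot extend to approximation under the same hypotheses, because on a bounded set the exponential can be replaced by a Taylor polynomial of degree independent of $n$.

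Theorem 3.2 allows errors, but it requires tolerance to all small perturbations of the attention outputs. It does not cover models that exploit one particular rounding rule. For $p\gg\sqrt{\log n}$ our bounds do not match, and we do not know whether constant depth is possible when $p=\Theta(\log n)$.

The construction is asymptotic and randomized. It uses absolute positions, large logits, and activation functions that perform polylogarithmic-time computations. We do not claim that training finds it. A natural next question is whether positional heads can ever reduce the number of symbolic heads in a mixed model.

## A Related Work

**Positional and symbolic mechanisms.** Our head types and tasks come from Urrutia et al. (2025, 2026), who prove the one-layer separations. The constant-key RoPE head in Appendix D is their Index head. Dynamic convolutions (Wu et al., 2019) and dense Synthesizers (Tay et al., 2021) also compute their mixing weights from the query alone.

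**Recall without attention.** Arora et al. (2023) solve associative recall with polylogarithmically many gated convolution layers. Arora et al. (2024) prove a doubly logarithmic depth lower bound for binary encodings, and a linear state bound for recurrent models. These lower bounds rely on polynomial degree or on a bounded summary of the context. Neither restriction holds for purely positional Transformers.

**Lower bounds for deep models.** Chen et al. (2024) treat deep decoders at bounded precision. Kozachinskiy et al. (2026) use the indexing task to obtain infinite-precision bounds for recurrent, state-space and masked linear-attention models. A single positional head solves indexing, so that task cannot serve here. To our knowledge, Theorem 3.1 is the first separation of positional from symbolic heads at arbitrary depth.

**Techniques.** Theorem 3.2 adapts the influence counting of Cook et al. (1986) to soft attention. Related dilution arguments appear in Hahn (2020) and Pasten et al. (2025). Theorem 3.3 combines butterfly routing with Hellman's chains, in the form given by Oechslin (2003) and with the collision parameter of Fiat and Naor (1999). Keeping tables at dyadic scales follows Bentley and Saxe (1980). Our addition is the recursive use of chains to shorten the parallel construction of a table.

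## B Proof of Theorem 3.1

**Upper bound.** For each $k<n$, use a head with scalar value $x_j$ and logit $\kappa\cos((j-k)\pi/n)$. As $\kappa\to\infty$, the matrix of weights that position $n$ gives to positions $1,\dots,n-1$ tends to the identity. For large $\kappa$ it is invertible. The activation function knows $x_n$, so it can recover the context and evaluate $\mathrm{Att}$.

For the lower bound, put $N=n-1$, $y=(x_1,\dots,x_N)$ and $q=x_n$. Suppose that $W<N$.

### B.1 From a Transformer to curves

**Removing the pieces.** Go through the finitely many function evaluations of the network in order. Suppose the arguments of the next evaluation are smooth on an open box of inputs. The preimages of its closed pieces cover the box, so by Baire's theorem one of them contains a smaller box. Restrict to that box and replace the function by its smooth extension. At the end, the whole computation is smooth on a box $Y\times I\subset\mathbb R^N\times\mathbb R$.

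**The measurements.** By causality, the values at positions $j<n$ depend only on $y$. Collect them, over all heads and layers, into a vector $M(y)$, together with the constant 1 and the coordinates of $y$. Let $\mathcal V$ be the finite-dimensional space spanned by the coordinates of $M$.

Let $\tau_1,\dots,\tau_W$ be the coordinates of the attention vectors at position $n$, ordered by layer. The state at position $n$ is a function of $q$ and of the earlier $\tau_s$. This state determines its own value and, since the heads are positional, all its attention weights. Hence

$$\tau_s(y,q)=\big\langle A_s(q,\tau_1,\dots,\tau_{s-1}),\,M(y)\big\rangle \tag{1}$$

for smooth maps $A_s$. The output is a function of $(q,\tau)$. We use nothing else about the model.

**Lemma B.1.** *After shrinking the box, the following holds at every $(z,q)\in Y\times I$. There are $\varphi_1,\dots,\varphi_N\in\mathcal V$, vanishing at $z$ and with independent differentials there, such that $\mathrm{Att}(\cdot,q)$ is constant near $z$ on the curve $\varphi_1=\dots=\varphi_{N-1}=0$.*

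*Proof.* Shrink the box around a point where $d_y\tau$ has maximal rank $\rho\le W$, so that the rank is constant. Near $z$, the fiber $Z=\{y:\tau(y,q)=\tau(z,q)\}$ is a manifold of dimension $N-\rho$, and $\mathrm{Att}(\cdot,q)$ is constant on it.

Freeze each $A_s$ at its value at $(z,q)$, and set $\eta_s(y)=\langle A_s,M(y)-M(z)\rangle\in\mathcal V$. By (1), each $\eta_s$ vanishes on $Z$. By the chain rule, $d_y\tau_s-d\eta_s$ at $z$ is a combination of $d_y\tau_1,\dots,d_y\tau_{s-1}$. So the $d\eta_s$ also have rank $\rho$ at $z$.

Choose $\rho$ of the $\eta_s$ with independent differentials. Near $z$, their zero set is a manifold of dimension $N-\rho$ containing $Z$, so it coincides with $Z$. Complete them to $N$ functions with independent differentials, using affine functions that vanish at $z$. Since $\rho\le N-1$, the resulting curve lies in $Z$. ∎

### B.2 Sending the query to infinity

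Fix $z\in Y$ such that the numbers $\beta_jz_j$ are linearly independent over $\mathbb Q$, and write $y=z+u$. For parameters $q$, $E=(E_1,\dots,E_N)$ and $c$, define the power series

$$G_{q,E,c}(u)=\sum_{j=1}^N E_j\Big[(z_j-c)\big(e^{\beta_jqu_j}-1\big)+u_j\,e^{\beta_jqu_j}\Big].$$

Its coefficients are polynomials in $(q,E,c)$. For the particular values

$$E_j=e^{\beta_jz_jq},\qquad c=\mathrm{Att}(z,q), \tag{2}$$

it equals $\mathrm{Att}(z+u,q)-c$ multiplied by the softmax denominator at $z+u$.

Let $m_1,\dots,m_S\in\mathbb C[[u]]$ be the Taylor series at $z$ of a basis of $\{\varphi\in\mathcal V:\varphi(z)=0\}$. Let $K\supseteq\mathbb C$ be a field, and let $\varphi_1,\dots,\varphi_N$ be $K$-linear combinations of the $m_\nu$ with invertible Jacobian at 0. There is a unique formal arc $\gamma\in(sK[[s]])^N$ with $\varphi(\gamma(s))=(0,\dots,0,s)$. Call $(q,E,c)\in K^{N+2}$ *admissible over $K$* if $G_{q,E,c}(\gamma(s))=0$ for some such $\varphi$.

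Taking Taylor series in Lemma B.1 shows that the triples (2) with $q\in I$ are admissible over $\mathbb C$.

**Lemma B.2.** *There are real numbers $E_j>0$ and $c<\min_jz_j$, and an integer $r\ge1$, such that $(\varepsilon^{-r},E,c)$ is admissible over the Laurent series field $\mathbb C((\varepsilon))$.*

*Proof.* Let $A$ be the matrix expressing the $\varphi_i$ in terms of the $m_\nu$, and let $\delta$ be the inverse of the Jacobian determinant. The coefficients of $\gamma$ are polynomials in $(A,\delta)$. Admissibility therefore means that a fixed system of polynomial equations over $\mathbb C$ in $(q,E,c,A,\delta)$ has a solution $(A,\delta)$. By Hilbert's basis theorem, the system can be taken finite. By Chevalley's theorem, the admissible triples over $\mathbb C$ form a constructible set.

We claim that this set is Zariski dense. The $N+2$ functions

$$q,\quad e^{\beta_1z_1q},\ \dots,\ e^{\beta_Nz_Nq},\quad e^{\beta_nq^2}$$

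are algebraically independent, because the ratio of two distinct monomials in them tends to $0$ or $\infty$ as $q\to+\infty$. The functions in (2) satisfy

$$(c-q)\,e^{\beta_nq^2}=\sum_{j\le N}E_j(z_j-c).$$

Here $c-q$ is not identically zero, since otherwise we would have a polynomial relation between $q$ and the $E_j$. Hence $e^{\beta_nq^2}$ lies in the field generated by the functions $q,E_1,\dots,E_N,c$, and these are algebraically independent too. They are analytic on $\mathbb R$, so no nonzero polynomial in them vanishes on $I$. This proves the claim.

A dense constructible set contains $\{D\ne0\}$ for some nonzero polynomial $D(q,E,c)$. Choose real $E_j>0$ and $c<\min_jz_j$ with $D(\cdot,E,c)\not\equiv0$. With these values fixed, the system is solvable for all but finitely many $q\in\mathbb C$.

It is then solvable over the algebraic closure of $\mathbb C(q)$. Otherwise the Nullstellensatz would express 1 as a combination of the equations over $\mathbb C(q)$, and this identity would exclude all but finitely many complex $q$. By the Newton–Puiseux theorem, there is a solution in $\mathbb C((\varepsilon))$ with $q=\varepsilon^{-r}$ for some $r\ge1$. ∎

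### B.3 The limiting curve is algebraic

Let $K=\mathbb C((\varepsilon))$ and $U=(U_1,\dots,U_N)$. Consider the Noetherian rings

$$T=\mathbb C[U][[\varepsilon]]\ \subset\ \widehat T=\mathbb C[[U,\varepsilon]]\ \subset\ K[[U]].$$

In an element of $T$, the coefficient of each power of $\varepsilon$ is a polynomial in $U$.

**Lemma B.3.** *Let $\psi_1,\dots,\psi_{N-1}\in T$ vanish at $U=0$, with linear parts in $U$ that are independent over $K$. Let $g\in\widehat T$. Suppose a nonzero arc $\Gamma\in(sK[[s]])^N$ satisfies $g(\Gamma)=0$ and $\psi_i(\Gamma)=0$ for all $i$. Then there is a nonzero arc $\alpha\in(t\mathbb C[[t]])^N$ such that $g|_{\varepsilon=0}(\alpha)=0$ and $\mathbb C(\alpha_1,\dots,\alpha_N)$ has transcendence degree 1 over $\mathbb C$.*

*Proof.* Let $P$ be the kernel of the substitution $\widehat T\to K[[s]]$, $U\mapsto\Gamma$. It is a prime ideal. Taking constant terms in $s$ shows that $P\subseteq(U)$, and the inclusion is strict because $\Gamma\ne0$. The chain $P\subsetneq(U)\subsetneq(U,\varepsilon)$ gives $\dim\widehat T/P\ge2$. Hence $\dim\widehat T/(P,\varepsilon)\ge1$.

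Choose a prime $Q\supseteq(P,\varepsilon)$ with $\dim\widehat T/Q=1$. The normalization of this complete local domain is $\mathbb C[[t]]$. Let $\alpha$ be the image of $U$ in it. Then $\alpha\neq0$, and $Q$ is the kernel of the substitution $U\mapsto\alpha$, $\varepsilon\mapsto0$. Since $g\in P$, we get $g|_{\varepsilon=0}(\alpha)=0$.

We now bound the transcendence degree by working in $T$. Let $\mathfrak n=(U)T$. It has $N$ generators and ends the chain of primes $0\subset(U_1)\subset(U_1,U_2)\subset\cdots$. So $T_{\mathfrak n}$ is a regular local ring of dimension $N$, with residue field $K$. The $\psi_i$ are part of a regular system of parameters of this ring. The prime $P\cap T\subseteq\mathfrak n$ contains them, so it has height at least $N-1$.

The prime $Q\cap T$ is strictly larger, because it contains $\varepsilon$. Its height is therefore at least $N$. It lies in the maximal ideal $\mathfrak m=(U,\varepsilon)T$, whose height is at most $N+1$ by Krull's theorem. So the image of $\mathfrak m$ in

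$$T/(Q\cap T)=\mathbb C[\alpha_1,\dots,\alpha_N]$$

has height at most 1. In a finitely generated domain over $\mathbb C$, every maximal ideal has height equal to the transcendence degree. That degree is thus at most 1, and it is positive because $\alpha\ne0$. ∎

### B.4 Conclusion

Take $\varphi$ and $\gamma$ witnessing Lemma B.2, and rescale by $u=\varepsilon^rU$. Set

$$\Gamma=\varepsilon^{-r}\gamma,\qquad \psi_i(U)=\varepsilon^k\varphi_i(\varepsilon^rU),$$

where $k$ is large enough to clear the poles of the matrix $A$. The part of $m_\nu(\varepsilon^rU)$ of degree $d$ in $U$ carries the factor $\varepsilon^{rd}$, so $\psi_i\in T$. With $a_j=E_j(z_j-c)>0$, the series $G$ becomes

$$g=\sum_j a_j\big(e^{\beta_jU_j}-1\big)+\varepsilon^r\sum_jE_jU_je^{\beta_jU_j}\ \in\widehat T .$$

Lemma B.3 gives a nonzero arc $\alpha$, generating a field of transcendence degree 1, with

$$\sum_j a_j\big(e^{\beta_j\alpha_j}-1\big)=0. \tag{3}$$

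We use the following theorem of Ax (1971): *if $b_1,\dots,b_d\in t\mathbb C[[t]]$ are linearly independent over $\mathbb Q$ and $d\ge1$, then $\mathbb C(b_1,\dots,b_d,e^{b_1},\dots,e^{b_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

Apply it to a $\mathbb Z$-basis of the additive group generated by the $\beta_j\alpha_j$. The $b_i$ generate a field of transcendence degree 1, so the $e^{b_i}$ are algebraically independent. Exponentials of distinct group elements are distinct Laurent monomials in the $e^{b_i}$, and hence are linearly independent.

Pick $j$ with $\alpha_j\ne0$. The total coefficient of $e^{\beta_j\alpha_j}$ in (3) must vanish, yet it is a nonempty sum of positive numbers. This contradiction proves $W\ge N$. ∎

## C Proof of Theorem 3.2

**Background input.** Choose distinct letters $k_1,\dots,k_n,q$ and integers $v_1,\dots,v_{n-1}$ uniformly. The *background* has tokens $(k_j,v_j)$ for $j<n$ and last token $(k_n,q)$, so its query has no match. Let $\sigma^{j,b}$ be obtained by replacing token $j<n$ with $(q,b)$. For uniform $j$ and $b$, this is a uniform Retrieval input with answer $(q,b)$. Fix the background and its unperturbed run.

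**Affected positions.** Put $D_0(j)=\{j\}$. Obtain $D_s(j)$ from $D_{s-1}(j)$ by adding each position at which some head of layer $s$, in the background run, gives total weight more than $2^{-p}$ to $D_{s-1}(j)$.

We claim that some $p$-bit run on $\sigma^{j,b}$ agrees with the background run outside $D_s(j)$ after each layer $s$. Assume this for $s-1$, and let $i\notin D_s(j)$. The incoming state at $i$ is unchanged. Since the heads are positional, so are its attention weights. Values differ only on $D_{s-1}(j)$, so each attention coordinate at $i$ moves by at most $2^{-p}$. An allowed perturbation undoes this change, which proves the claim.

**Counting.** Let $c_s=\max_i|\{j:i\in D_s(j)\}|$, so that $c_0=1$. For any head of layer $s$ and any position $i$,

$$\sum_j\ \sum_{i'\in D_{s-1}(j)}w^i_{i'}\le c_{s-1},$$

where $w^i_{i'}=0$ for $i'>i$. The inner sum therefore exceeds $2^{-p}$ for at most $2^pc_{s-1}$ indices $j$. Hence $c_s\le(1+H2^p)c_{s-1}$.

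If $n\notin D_\ell(j)$, some $p$-bit run on $\sigma^{j,b}$ returns the output of the background run. That output is correct for at most one $b$. The accuracy is thus at most $1/|\mathrm{Int}|+c_\ell/(n-1)$. ∎

## D Proofs of Theorem 3.3 and Corollary 3.4

**Requirements.** Let $t=2^{p-5}$, and let $\lambda$ be the least power of two with $\lambda\ge14\log n$. All hash functions are independent random affine maps over $\mathbb F_2$. On two distinct inputs, such a map has independent uniform outputs. The hash functions are the only randomness in the model.

We first describe a *program* on $B\le n$ cells, where $B$ is a power of two. Each cell knows its index and has polylogarithmic memory. In one *round*, each cell makes polylogarithmically many reads, at addresses computed from its memory, and then updates its memory. A read returns one of the following:

- the memory of one cell;
- the bitwise OR of a field over an aligned group of $t$ consecutive cells.

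A round is *oblivious* if its addresses do not depend on the input.

### D.1 Building a table

A *list* of size $m$, a power of two, consists of keys $k_1,\dots,k_m$ of $O(\log n)$ bits, held in the first $m$ cells. Keys may repeat, and we set

$$\chi=\frac1m\,\big|\{(j,j'):k_j=k_{j'}\}\big| .$$

A *table* for the list consists of a hash function $h$ from keys to $[m]$ and, in each cell $y\le m$, at most $\lambda$ pairs $(j,k_j)$ with $h(k_j)=y$. Index $j$ is *stored* if its pair appears in the table.

**Lemma D.1.** *For a list of $B$ distinct keys, a program builds a table in which each index is stored with probability at least $1/2$. It uses at most $\lceil\log B/\log t\rceil$ oblivious rounds and $O(\log t+\log\lambda)$ further rounds.*

*Proof.* We give a recursive procedure for lists of size $m\le B$, with three cases tried in order. The third case calls the procedure on a shorter list. We show by induction that if $d$ such calls remain, then an index $j$ whose key is unique fails to be stored with probability at most

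$$(\chi+5d+\log n)/\lambda. \tag{4}$$

Write $f(j)=h(k_j)$. The expected number of other indices in $f^{-1}(f(j))$ is at most 1, so

$$\Pr\big[\,|f^{-1}(f(j))|>\lambda\,\big]\le1/\lambda. \tag{5}$$

**Case 1: $m<8\lambda^3$.** Every cell reads the whole list and keeps up to $\lambda$ of the pairs that hash to it. Then (5) gives (4).

**Case 2: $mt\le B$ (routing).** Identify $[m]$ with bit strings, and split these into $s=\lceil\log m/\log t\rceil$ digits of at most $\log t$ bits. Give each address in $[m]$ its own group of $t$ cells.

A second hash function assigns each key a color in $[\lambda]$. Every cell has an outbox with one slot per color. A pair is encoded as its bit string followed by the complement of that string, and an empty slot holds zeros. An OR that involves two distinct codes is not a code. The *content* of an address is the set of valid codes in the OR of the outboxes of its group.

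Initially the first cell of group $j$ reads $(j,k_j)$ and places it in the slot of its color. Stage $i=1,\dots,s$ is one oblivious round. For each possible value $e$ of digit $i$, cell $e$ of group $A$ reads the content of the address obtained from $A$ by setting digit $i$ to $e$. Its new outbox holds the pairs read whose hash agrees with $A$ in digit $i$. Unused cells clear their outboxes. After stage $s$, cell $y$ reads the content of address $y$.

After stage $i$, pair $j$ is at the address formed by the first $i$ digits of $f(j)$ and the remaining digits of $j$. It is lost only if another pair has the same address and color at some stage. Suppose the first $i$ digits have $a$ bits in total. Then $2^a-1$ other indices share the remaining digits of $j$, and each collides with it with probability $2^{-a}/\lambda$. The failure probability is at most $s/\lambda\le(\log n)/\lambda$.

**Case 3: otherwise (chains).** Put

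$$r=2\lambda^2,\qquad b=8\lambda^2,\qquad c=m/(8\lambda^3).$$

Draw hash functions $g_{a,i}:[m]\to[m]$ for $a\in[b]$ and $i\in[r]$. For $x\in[c]$, define the *chain* $(a,x)$ by

$$y_0=x,\qquad j_i=g_{a,i}(y_{i-1}),\qquad y_i=f(j_i)\qquad(1\le i\le r).$$

The new list has one entry per chain, with key $(a,y_r)$. Its size is $bc=m/\lambda$. The program has three steps.

1. For all $a$ and $i$, each cell $y$ computes the continuation of a chain with $y_i=y$, including the pairs it visits. One round gives the first link, and each further round doubles the known length. This takes $1+\log r$ rounds.
2. Each entry of the new list reads its chain. A table for the new list is built recursively, with fresh hash functions.
3. For all $a$ and $i$, cell $y$ looks up the key $(a,y_r)$ of the continuation from $y_i=y$. It reads the chains of the entries found. It keeps up to $\lambda$ distinct pairs on these chains that hash to $y$. This takes two rounds.

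Call $h$ *good* if

$$|f^{-1}(f(j))|\le\lambda\qquad\text{and}\qquad\sum_y|f^{-1}(y)|^2\le\lambda m .$$

The sum has expectation at most $(\chi+1)m$. By (5) and Markov's inequality, $h$ is good except with probability $(\chi+2)/\lambda$. Fix a good $h$.

*Merging.* Fix $a$. Two chains *merge* at the first step where their values $y_i$ agree, and they agree from then on. If they have not merged before step $i$, their indices $j_i$ are independent and uniform given the past. They therefore merge at step $i$ with probability at most $\lambda/m$. Since $cr\lambda/m=1/4$, the parameter $\chi'$ of the new list satisfies $\mathbb E\chi'\le5/4$.

*Covering.* Let $\mathcal E_{x,i}$ be the event that chain $(a,x)$ has $j_i=j$ and merges with no other chain $(a,x')$. For fixed $x'\ne x$ and $i'$,

$$\Pr\big[\text{chain }x\text{ has }j_i=j\text{ and merges with }x'\text{ at step }i'\big]\le\lambda/m^2 .$$

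For $i'\ne i$, this follows by conditioning on everything before the later of the two steps. For $i'=i$, it follows from $|f^{-1}(f(j))|\le\lambda$. Thus

$$\Pr[\mathcal E_{x,i}]\ge\frac1m-\frac{cr\lambda}{m^2}=\frac3{4m}.$$

Two of these events with the same $i$ are disjoint. Two with different $i$ have joint probability at most $1/m^2$. By Bonferroni's inequality, one of them occurs with probability at least

$$\frac34\cdot\frac{cr}m-\frac12\Big(\frac{cr}m\Big)^2\ge\frac{cr}{2m}=\frac1{8\lambda}.$$

The $b$ values of $a$ give independent trials. So, except with probability $e^{-\lambda}\le1/\lambda$, some chain visits $j$ and has a unique key in the new list.

*Induction.* Select the first such chain. This choice is independent of the hash functions of the recursive call. If the chain is stored, then cell $f(j)$ finds it in step 3, and keeps $(j,k_j)$ because $h$ is good. The total failure probability is at most

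$$\frac{\chi+2}\lambda+\frac1\lambda+\frac{5/4+5(d-1)+\log n}\lambda,$$

which proves (4).

**Round count.** Start with $m=B$ and $\chi=1$. Case 3 occurs $d\le\lceil\log t/\log\lambda\rceil\le\log n$ times, and costs $O(\log\lambda)$ rounds each time. The bound (4) is then at most $7(\log n)/\lambda\le1/2$. ∎

### D.2 Reads with RoPE

Let $\theta=\pi/n$, and let $\rho(\theta)$ denote rotation by $\theta$. Use the constant key $(1,0)^\top$. To aim at a position $c\le i$, position $i$ uses the query $\kappa\,\rho(\theta)^{c-i}(1,0)^\top$, written into its state by the embedding or by the preceding activation function. The RoPE logit is $\kappa\cos((j-c)\theta)$. For $x=j-c$ we have

$$2x^2/n^2\le1-\cos(x\theta)\le5x^2/n^2 .$$

All value coordinates are bits.

**Reading one position.** Take $\kappa=n^3$. The positions other than $c$ receive total weight at most $ne^{-2n}<1/4$. Rounding recovers the bits at $c$ at any precision $p\ge2$.

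**Reading an OR.** Let the group occupy positions $c,\dots,c+t-1\le i$, and take $\kappa=n^2/(5t^2)$. Relative to position $c$, the weight at displacement $x$ lies between $e^{-x^2/t^2}$ and $e^{-2x^2/(5t^2)}$. These relative weights sum to at least 1 and at most $1+t\sqrt{5\pi/2}\le4t$. Each position of the group therefore has weight at least $1/(11t)$.

Put $D=\lceil\log n\rceil$. For large $n$, the positions with $|x|\ge Dt$ have total weight at most $ne^{-2D^2/5}\le1/(64t)$.

To exclude the nearby groups, use $D+1$ value channels. Position $j$ writes its field in channel $\lfloor(j-1)/t\rfloor\bmod(D+1)$ and zeros in the others. In the channel of the desired group, every other contributing position has $|x|\ge Dt$. Since $2^{-p}=1/(32t)$, a perturbed coordinate is

$$\ge\frac1{11t}-\frac1{32t}>\frac1{20t}\ \text{ if the OR is 1},\qquad \le\frac1{64t}+\frac1{32t}<\frac1{20t}\ \text{ if it is 0}.$$

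Thresholding recovers the OR in every $p$-bit run.

### D.3 Respecting the causal mask

For each power of two $B\le n$, divide the input into blocks, where block $g\ge0$ consists of positions $gB+1,\dots,(g+1)B$. Run Lemma D.1 on the first letters of each block. All blocks of one scale use the same hash functions.

Keep the memory of cell $u$ after round $s$ at position $(g+s)B+u$, ignoring positions beyond $n$. Each round then reads only earlier positions, and groups remain aligned.

A general round takes two layers. The first copies the memory of the cell from $B$ positions back, and the second performs its reads. An oblivious round does both in one layer. Each position holds one cell per scale and round, so all scales run simultaneously at polylogarithmic width.

Let $R=O(\log n)$ bound the number of rounds at every scale. Once the tables are complete, a pointer token at position $i$ reads its $R$ predecessors directly. At each scale $B$, it also looks up $v_i$ in the table of every block $g$ with

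$$i-(2R+3)B<gB<i-(R+1)B. \tag{6}$$

There are $O(R)$ such blocks, and their tables lie before position $i$.

Suppose $i$ points to $j$. If $i-j\le R$, the direct reads find $j$. Otherwise, choose $B$ with $(R+1)B\le i-j<2(R+1)B$. The block of this scale containing $j$ satisfies (6). So $i$ learns the position $j$ with probability at least $1/2$. Tables contain only genuine pairs, so a match is never wrong.

Run $\lceil2\log n\rceil$ independent copies in parallel. By a union bound, all pointer tokens succeed with probability at least $1-1/n$. One more layer fetches the tokens they point to. The depth is at most

$$\Big\lceil\frac{\log n}{\log t}\Big\rceil+O(\log t+\log\lambda)=\frac{\log n}{p-5}+O(p+\log\log n).$$

This proves Theorem 3.3. ∎

### D.4 Proof of Corollary 3.4

Since $H\le(\log n)^C$ and $|\mathrm{Int}|\ge2$, Theorems 3.2 and 3.3 give, for $6\le p\le\log n$,

$$\frac{\log n-O(1)}{p+C\log\log n+1}\ \le\ \ell^*(n,p)\ \le\ \frac{\log n}{p-5}+O(p+\log\log n).$$

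This proves the claims for $p\le\sqrt{\log n}$. A model that works at one precision works at every higher one, which gives the claim for larger $p$.

In the number task, each pointer token computes the position it points to from its own content and index. In the letter task, Theorem 3.3 supplies this position. Let all other tokens point to themselves. In each further layer, every token replaces its pointer by the pointer stored at that address, using one read from Section D.2. After $\lceil\log h\rceil$ layers the last token points to the answer, and one more layer reads it. ∎
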